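\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Bounds for Converting Approximate to R\'enyi\\ Differential Privacy without Extra Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(\eps,\delta)$-differentially private algorithm can have infinite R\'enyi privacy loss. We ask how small $\delta$ must be for such an algorithm to be statistically close, on every dataset, to a R\'enyi differentially private one. Known general conversions either enlarge the dataset or need $\delta$ to be exponentially small in the length of the output.

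We show that for $n$ records, at most $e^L$ possible outputs and $\eps\le1$, it suffices to have $\ln(1/\delta)\ge C\alpha\ln n\ln L$ at order $\alpha\ge2$. The converted algorithm satisfies the standard R\'enyi bound for pure $\eps$-differential privacy, up to any fixed additive error. For fixed privacy parameters and polynomial $L$ we determine the threshold on $\ln(1/\delta)$ up to a factor $1+o(1)$. We do the same for concentrated differential privacy when $L=o(n^2)$. The matching lower bounds use long records, but we also prove that a negligible $\delta$ is insufficient even when records and outputs have $n$ bits. In that setting our bound on $\ln(1/\delta)$ is optimal up to a factor $O(\ln\ln n)$. The conversion is explicit, but is not computationally efficient in general.
\end{abstract}

\section{Introduction}

We study the relationship between the two most common relaxations of differential privacy (DP). Approximate, or $(\eps,\delta)$, DP places no restriction on the privacy loss on an event of probability about $\delta$. Many algorithms use this freedom, including those built on propose-test-release and on stability \cite{DL09,TS13}. R\'enyi DP (RDP) and concentrated DP bound exponential moments of the privacy loss \cite{DR16,ACG+16,BS16,Mir17}. They rule out complete failures of privacy and are the usual tools for analyzing algorithms with many steps. An RDP bound implies approximate DP, but approximate DP implies no finite RDP bound.

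Feldman, McMillan and Talwar \cite[Theorem 4.1]{FMT23} prove a partial converse, and use it to obtain asymptotically optimal RDP bounds for privacy amplification by shuffling. If the privacy loss has Gaussian tails down to probability $\delta$, and the algorithm is also pure $\eps_0$-DP, then its R\'enyi divergences are small up to order roughly $\ln(1/\delta)/\eps_0$. Shuffled pure local randomizers meet the second hypothesis automatically. A general approximate DP algorithm does not.

Without that hypothesis the algorithm has to be changed, and one would like the change to be undetectable. For a fixed pair of neighboring datasets this is easy, since the two output distributions are $\delta$-close to a pair with privacy loss at most $\eps$ \cite[Lemma 3.17]{DR14}. The approximate variants of concentrated and R\'enyi DP are defined in this pairwise way \cite{BS16,PS22}. However, the distribution assigned to a dataset then depends on the neighbor under consideration, so these pairs do not define an algorithm. Our question is when a \emph{single} RDP algorithm is close to the given one on \emph{every} dataset.

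Two kinds of general conversion are known. Suppose that the algorithm has at most $e^L$ outputs. One can mix its output with the uniform distribution, or apply the purification method of Lin, Wang, Ma and Wang \cite{LWMW25}. This even gives pure DP, but it needs $\ln(1/\delta)=\Omega(L)$. Alternatively, for statistical tasks on i.i.d.\ data one can collect a larger sample. Bun et al.\ \cite{BGH+23} reduce $\delta$ in this way, with a roughly quadratic increase in the sample size. Blanc, Pires and Pitassi \cite[Appendix B]{BPP25} obtain RDP with an increase that includes a factor $\ln L$, which they show to be necessary. Such reductions do not preserve the behavior of an algorithm on a given dataset. For particular problems such as histograms, a logarithmic dependence on $L$ was obtained earlier by Bun, Dwork, Rothblum and Steinke \cite{BDRS18}.

\subsection{Our contribution}

Our first contribution is a conversion that uses no extra data and improves the dependence on $L$ exponentially. Let $\A$ be any $(\eps,\delta)$-DP algorithm on $n$ records with at most $e^L$ outputs, where $\eps\le1$ and $\delta\ge e^{-L}$. We construct an algorithm that is within total variation distance $\sqrt\delta$ of $\A$ on every dataset and has R\'enyi privacy loss at most $\min\{\eps,\alpha\eps^2/2\}+\sqrt\delta$ at all orders
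\[
1<\alpha\le \frac{c\,\ln(1/\delta)}{\ln n\,\ln L},
\]
provided that the right-hand side is at least $2$ (Corollary~\ref{cor:simple}). Here $c>0$ is an absolute constant. Every high-probability accuracy guarantee of $\A$, including a worst-case or instance-specific one, carries over with $\sqrt\delta$ added to its failure probability. If $\A$ satisfies a better R\'enyi bound in the pairwise approximate sense, then the new algorithm inherits that bound as well. The result also holds for arbitrary output spaces when the data domain $\D$ is finite, with $L=n\ln|\D|$.

Our second contribution is a set of matching lower bounds. Fix $\eps\in(0,1]$ and the permitted total variation distance, and let $L=n^{\Theta(1)}$. Theorem~\ref{thm:sharp} gives the following picture, in the worst case over algorithms and data domains.
\begin{itemize}
\item For RDP of a fixed order $\alpha\ge2$, with any fixed loss above $\min\{\eps,\alpha\eps^2/2\}$, conversion becomes possible at
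\[
\ln(1/\delta)=(1+o(1))\,\frac{\ln n\,\ln L}{\ln(\alpha/(\alpha-1))}.
\]
\item For $\rho$-zero-concentrated DP, with fixed $\rho\in(\eps^2/2,1]$ and $L=o(n^2)$, it becomes possible at $\ln(1/\delta)=(1+o(1))\kappa\ln(n/\kappa)$, where $\kappa=\sqrt{L/\rho}$.
\item If $\delta=n^{-c}$ for a fixed non-integer $c>1$, then the best achievable pure DP parameter is $(1+o(1))L/\lceil c\rceil$. A similar formula holds at every fixed R\'enyi order.
\end{itemize}
The examples behind the first two statements have records of superpolynomial length. One might therefore hope that, for records and outputs of polynomial length, the usual requirement $\delta=n^{-\omega(1)}$ is enough. We show that it is not (Theorem~\ref{thm:short}). There is an algorithm with $n$-bit records and outputs and $\delta=n^{-\Omega(\ln n/\ln\ln n)}$ such that every algorithm close to it has R\'enyi loss $n^{\Omega(1)}$ at each fixed order. In this setting $\delta=n^{-C\ln n}$ suffices, so a gap of $O(\ln\ln n)$ in the exponent remains.

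Informally, each factor of $1/n$ in $\delta$ allows an unbounded jump in the privacy loss to be spread over one more record. We evaluate the output density of $\A$ on the roughly $n^k$ datasets obtained by erasing up to $k$ records. A max--min formula combines these values into an increasing sequence of functions, each of which is controlled by the next one on every neighboring dataset. Weighting the sequence lets us prescribe the tail of the privacy loss. The construction draws on Lipschitz extension of output densities \cite{BCSZ18} and on algorithms that examine only sub-datasets of their input \cite{FDY22,KL23,GKK+23,LRSS25}. The doubly exponential weights that we use for RDP play the role of the sinh-normal noise in \cite{BDRS18}.

For the lower bounds we build approximate DP algorithms that, on every valid input, publish a secret that a small group of users can alter. We then apply a packing argument in the style of \cite{HT10,BDRS18}.

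\section{Preliminaries}

An algorithm $\A:\D^n\to\cS$ assigns a distribution $\A(X)$ on $\cS$ to each dataset $X\in\D^n$. Two datasets are \emph{neighbors} if they differ in at most one record. We identify distributions with their densities when convenient. We write $N_k$ for the number of subsets of $[n]$ of size at most $k$. Thus $N_k\le(n+1)^k$, and $N_k\le(en/k)^k$ for $1\le k\le n$.

\begin{definition}[Approximate DP]
Let $D_{e^\eps}(P\|Q)=\int(P-e^\eps Q)_+$. Distributions $P$ and $Q$ are \emph{$(\eps,\delta)$-indistinguishable} if $D_{e^\eps}(P\|Q)$ and $D_{e^\eps}(Q\|P)$ are both at most $\delta$. An algorithm is \emph{$(\eps,\delta)$-DP} if its outputs on any two neighbors are $(\eps,\delta)$-indistinguishable.
\end{definition}

We use group privacy in the following form. If $\A$ is $(\eps,\delta)$-DP and $X,X'$ differ in at most $m$ records, then $D_{e^{m\eps}}(\A(X)\|\A(X'))\le me^{m\eps}\delta$.

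\begin{definition}[R\'enyi and concentrated DP \cite{Mir17,BS16}]
For $\alpha>1$ let $D^\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}$. An algorithm $\A$ is \emph{$(\rho,\alpha)$-RDP} if $D^\alpha(\A(X)\|\A(X'))\le\rho$ for all neighbors $X,X'$. For $\alpha=\infty$ this means $(\rho,0)$-DP. An algorithm is \emph{$\rho$-zCDP} if it is $(\alpha\rho,\alpha)$-RDP for every $\alpha\in(1,\infty)$.
\end{definition}

We write $\alpha_*=\alpha/(\alpha-1)$, with $\infty_*=1$. By H\"older's inequality \cite{Mir17}, $D^\alpha(P\|Q)\le\rho$ implies that for every event $E$,
\begin{equation}\label{eq:holder}
P(E)\le\big(e^\rho Q(E)\big)^{1/\alpha_*}.
\end{equation}

\begin{definition}[Closeness]
Algorithms $\A,\A':\D^n\to\cS$ are \emph{$\eta$-close} if, for every $X\in\D^n$, the total variation distance between $\A(X)$ and $\A'(X)$ is at most $\eta$.
\end{definition}

Our upper bounds depend on the output space only through the following quantity, which is a form of maximal leakage \cite{IWK20}.

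\begin{definition}[Leakage]\label{def:leak}
An algorithm $\A$ has \emph{leakage at most $L$} if there is a measure $\nu$ on $\cS$ such that $\nu(\cS)\le e^L$ and $\Pr[\A(X)\in E]\le\nu(E)$ for all $X$ and $E$.
\end{definition}

For finite $\cS$, the counting measure gives $L=\ln|\cS|$. For finite $\D$, the measure $\sum_X\A(X)$ gives $L=n\ln|\D|$.

\begin{definition}[Approximate R\'enyi curve]\label{def:curve}
A function $\rho(\cdot)$ is a \emph{$\delta$-approximate R\'enyi curve} for $\A$ if the following holds for every ordered pair of neighbors $X,X'$. There are distributions $P^\circ$ and $Q^\circ$, within total variation distance $\delta$ of $\A(X)$ and $\A(X')$ respectively, such that $D^\alpha(P^\circ\|Q^\circ)\le\rho(\alpha)$ for all $\alpha>1$.
\end{definition}

Every $(\eps,\delta)$-DP algorithm has the $\delta$-approximate curve $\rho(\alpha)=\min\{\eps,\alpha\eps^2/2\}$. Indeed, $P^\circ$ and $Q^\circ$ can be chosen to be $(\eps,0)$-indistinguishable \cite[Lemma 3.17]{DR14}, and any such pair satisfies this bound \cite{BS16}.

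\section{Controlling the Tail of the Privacy Loss}\label{sec:tail}

In this section we give the general conversion. It takes a number $k$ and step sizes $t_1,\dots,t_{k+1}$ whose sum slightly exceeds $L$. The privacy loss of the resulting algorithm exceeds the $j$-th step size, by more than a fixed offset, only with probability exponentially small in the sum of the first $j$ steps.

\begin{theorem}\label{thm:main}
Let $\A:\D^n\to\cS$ be an $(\eps,\delta)$-DP algorithm with leakage at most $L$. Let $k\ge1$ be an integer and let $\gamma\in(0,1/5]$ satisfy
\begin{equation}\label{eq:cond}
ke^{k\eps}N_k\,\delta\le\gamma.
\end{equation}
Let $1\le t_1\le\dots\le t_{k+1}$, and set $s_j=t_1+\dots+t_j$ and $b_j=2\eps+1+t_j$. Assume that $s_{k+1}\ge L+\ln(1/\gamma)$.

Then there is an algorithm $\A'$ that is $2\gamma$-close to $\A$ and has the following property. For any neighbors $X,X'$, let $P=\A'(X)$, $Q=\A'(X')$ and $Z=\ln(P/Q)$. Then $Z\le b_{k+1}$ everywhere, and
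\begin{equation}\label{eq:tail}
\sum_{j=1}^k e^{s_j}\,P\big(b_j<Z\le b_{j+1}\big)\le5\gamma.
\end{equation}
In particular, $P(Z>b_j)\le5\gamma e^{-s_j}$ for every $j\in[k]$.
\end{theorem}

Let $\nu$ be the measure from Definition~\ref{def:leak}. All integrals in this section are with respect to $\nu$. For each $X$, fix a density $a_X:\cS\to[0,1]$ of $\A(X)$. The main step of the proof is the next lemma.

\begin{lemma}\label{lem:ladder}
Suppose that \eqref{eq:cond} holds. Then for every $X$ there are functions $0\le g_0^X\le g_1^X\le\dots\le g_{k+1}^X=1$ on $\cS$ such that:
\begin{enumerate}
\item $g_0^X\le a_X$, $\ \int(a_X-g_0^X)\le\gamma$, and $\int(g_k^X-a_X)_+\le\gamma$;
\item $g_j^X\le e^{2\eps}g_{j+1}^{X'}$ pointwise, for all neighbors $X,X'$ and all $0\le j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an element $x_*\in\D$. For $I\subseteq[n]$, let $X_{-I}$ be $X$ with the records in $I$ replaced by $x_*$. For $|B|\le k$ and $0\le j\le k$, define pointwise
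\[
h_B^X=\min_{I\supseteq B,\ |I|\le k}\ e^{\eps(|I|-2|B|)}\,a_{X_{-I}},
\qquad
g_j^X=\max_{|B|\le j}\ h_B^X .
\]
The functions $g_j^X$ increase with $j$. Taking $I=B$ shows that $h_B^X\le e^{-\eps|B|}a_{X_{-B}}$. Hence $g_k^X\le1$ and $g_0^X\le a_X$. Moreover,
\[
a_X-g_0^X\le\sum_{|I|\le k}\big(a_X-e^{\eps|I|}a_{X_{-I}}\big)_+,
\qquad
(g_k^X-a_X)_+\le\sum_{|B|\le k}\big(a_{X_{-B}}-e^{\eps|B|}a_X\big)_+ .
\]
Each sum has $N_k$ terms. By group privacy, each term has integral at most $ke^{k\eps}\delta$. This proves the first claim.

The second claim is trivial for $j=k$. Let $j<k$ and $|B|\le j$, and suppose that $X$ and $X'$ agree outside position $i$. Then $X_{-I}=X'_{-I}$ whenever $i\in I$. If $i\in B$, this gives $h_B^X=h_B^{X'}\le g_{j+1}^{X'}$. If $i\notin B$, we restrict the minimum to sets that contain $i$:
\[
h_B^X\le\min_{I\supseteq B\cup\{i\},\ |I|\le k}e^{\eps(|I|-2|B|)}a_{X'_{-I}}
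=e^{2\eps}h_{B\cup\{i\}}^{X'}\le e^{2\eps}g_{j+1}^{X'} .
\]
Maximizing over $B$ completes the proof.
\end{proof}

Note that the union bound runs only over erasures, although the second claim covers every possible replacement of a record. This is why $|\D|$ does not appear in \eqref{eq:cond}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $s_0=0$ and define
\[
G_X=\max_{0\le j\le k+1}e^{-s_j}g_j^X,\qquad W_X=\int G_X .
\]
Let $\A'(X)$ have density $G_X/W_X$, which is positive everywhere.

We first prove closeness. We have $g_0^X\le G_X\le g_k^X+e^{-s_{k+1}}$ and $\int e^{-s_{k+1}}\le\gamma$. By Lemma~\ref{lem:ladder},
\[
u:=\int(a_X-G_X)_+\le\gamma,\qquad v:=\int(G_X-a_X)_+\le2\gamma .
\]
Thus $W_X=1-u+v\in[1-\gamma,1+2\gamma]$. Also $\int\min\{a_X,G_X/W_X\}\ge(1-u)/\max\{1,W_X\}$. So the total variation distance is at most $u$ if $W_X\le1$, and at most $v/W_X$ otherwise. In both cases it is at most $2\gamma$.

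Now fix neighbors $X,X'$. Since $W_{X'}/W_X\le1.4/0.8<e$, we have $Z\le1+\ln(G_X/G_{X'})$. Define the \emph{level} of a point of $\cS$ as the smallest index that attains the maximum in $G_X$. At level $k+1$ we have $G_X=e^{-s_{k+1}}\le G_{X'}$, so $Z\le1$. At a level $i\le k$,
\[
G_X=e^{-s_i}g_i^X\le e^{2\eps+t_{i+1}}\cdot e^{-s_{i+1}}g_{i+1}^{X'}\le e^{2\eps+t_{i+1}}G_{X'},
\]
so $Z\le b_{i+1}$. It follows that $Z\le b_{k+1}$ everywhere, and that a point with $Z>b_j$ has a level $i$ with $j\le i\le k$.

At such a point $i\ge1$, so $g_0^X<e^{-s_i}g_i^X\le g_i^X/2$. Therefore
\[
e^{s_j}G_X\le e^{s_i}G_X=g_i^X\le2(g_i^X-g_0^X)\le2(g_k^X-g_0^X).
\]
The events in \eqref{eq:tail} are disjoint, and $\int(g_k^X-g_0^X)\le2\gamma$. Hence the sum in \eqref{eq:tail} is at most $4\gamma/(1-\gamma)\le5\gamma$.
\end{proof}

The value of $G_X$ at a point is determined by $N_k$ output densities of $\A$. In addition, $G_X\le\sum_{|B|\le k}a_{X_{-B}}+e^{-s_{k+1}}$, and the right-hand side has integral at most $N_k+1$. So if we can sample from $\A$ and from $\nu/\nu(\cS)$, and can evaluate the densities, then $\A'$ can be run by rejection sampling in $O(N_k)$ expected rounds. We do not claim an efficient implementation in general.

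\section{Bounds for R\'enyi and Concentrated DP}\label{sec:upper}

We now choose the step sizes. Geometric steps give RDP, linearly growing steps give zCDP, and equal steps give pure DP. We begin with RDP.

\begin{theorem}\label{thm:rdp}
Let $\A:\D^n\to\cS$ be an $(\eps,\delta)$-DP algorithm with leakage at most $L$ and $\delta$-approximate R\'enyi curve $\rho(\cdot)$. For $\omega\ge2$ and $\eta\in(0,1]$, let
\[
k=\left\lceil\frac{1}{\ln\omega_*}\,\ln\left(9+4\eps+\frac{2(L+\ln(1/\eta))}{\omega}\right)\right\rceil .
\]
If $\delta\le\eta e^{-(3\eps+5)k}/N_k$, then $\A$ is $\eta$-close to an algorithm that is $(\rho(\alpha)+\eta,\alpha)$-RDP for all $\alpha\in(1,\omega]$.
\end{theorem}

The offset $2\eps+1$ from Theorem~\ref{thm:main} does not appear in this RDP bound. The reason is that, where the privacy loss is moderate, closeness lets us compare $\A'$ directly with the pair $P^\circ,Q^\circ$. For $\alpha\in(1,\infty)$ let
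\[
\psi_\alpha(z)=\frac{e^{(\alpha-1)z}-1}{\alpha-1}=\int_0^ze^{(\alpha-1)y}\,dy .
\]
For $z\ge0$ this is nondecreasing in $\alpha$ and increasing in $z$. For $z,\eta\ge0$ it satisfies
\begin{equation}\label{eq:psi}
\psi_\alpha(z)\le ze^{(\alpha-1)z},\qquad \psi_\alpha(z)+\eta e^{(\alpha-1)z}\le\psi_\alpha(z+\eta).
\end{equation}

\begin{lemma}\label{lem:moment}
In the setting of Theorem~\ref{thm:main}, let $t_1=1$ and let $\rho(\cdot)$ be a $\delta$-approximate R\'enyi curve for $\A$. Then for every $\alpha\in(1,\infty)$,
\[
\psi_\alpha\big(D^\alpha(P\|Q)\big)\le\psi_\alpha(\rho(\alpha))+17\alpha\gamma e^{\alpha(2\eps+2)}+5\gamma\max_{j\in[k]}e^{-s_j}\psi_\alpha(b_{j+1}).
\]
\end{lemma}

\begin{proof}
We may assume that $\rho(\alpha)<\infty$. The function $f(u)=(u^\alpha-1-\alpha(u-1))/(\alpha-1)$ is convex and nonnegative, and $\psi_\alpha(D^\alpha(P\|Q))=\int f(e^Z)\,dQ$. Let $b=b_1=2\eps+2$. We split this integral into three parts.

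On $\{Z<-b\}$ we have $f(e^Z)\le f(0)=1$. Theorem~\ref{thm:main}, with $X$ and $X'$ exchanged, gives $Q(Z<-b)\le5\gamma$. So this part is at most $5\gamma$.

For $u\ge1$ we have $f(u)\le(u^\alpha-u)/(\alpha-1)=u\,\psi_\alpha(\ln u)$. So the part on $\{Z>b\}$ is at most $\int_{Z>b}\psi_\alpha(Z)\,dP$. By \eqref{eq:tail}, this is at most the last term in the statement.

It remains to consider $H=\{|Z|\le b\}$. Let $\phi_1=\alpha\psi_\alpha(Z)$ and $\phi_2=1-e^{\alpha Z}$. The tangent to $f$ at $e^Z$ is the line $u\mapsto\phi_1u+\phi_2$. With $P^\circ,Q^\circ$ as in Definition~\ref{def:curve}, convexity and nonnegativity of $f$ give
\begin{align*}
\int_H\phi_1\,dP+\int_H\phi_2\,dQ&=\int_Hf(e^Z)\,dQ,\\
\int_H\phi_1\,dP^\circ+\int_H\phi_2\,dQ^\circ&\le\int f\Big(\frac{dP^\circ}{dQ^\circ}\Big)\,dQ^\circ\le\psi_\alpha(\rho(\alpha)).
\end{align*}
On $H$ we have $|\phi_1|\le\alpha be^{(\alpha-1)b}\le\alpha e^{\alpha b}$ and $|\phi_2|\le e^{\alpha b}$. The distributions $P$ and $Q$ are within total variation distance $2\gamma+\delta\le3\gamma$ of $P^\circ$ and $Q^\circ$. So the two left-hand sides differ by at most $6\gamma(\alpha+1)e^{\alpha b}\le12\alpha\gamma e^{\alpha b}$. Adding the three parts proves the lemma.
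\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rdp}]
Take $\gamma=\eta e^{-(2\eps+4)\omega}$ and $t_j=\omega_*^{\,j-1}$. Then $s_j=(\omega-1)(\omega_*^{\,j}-1)$ and $t_{j+1}=1+s_j/(\omega-1)$. Since $\omega-1\ge\omega/2$, the choice of $k$ gives
\[
s_k\ge(2\eps+4)\omega+L+\ln(1/\eta)=L+\ln(1/\gamma).
\]
Since $\ln\omega_*\le1/(\omega-1)$, we have $k\ge(\omega-1)\ln9\ge\omega$. Therefore $ke^{k\eps}N_k\delta\le\eta e^{-(2\eps+4)k}\le\gamma$. Theorem~\ref{thm:main} thus applies, and $2\gamma\le\eta$.

For $\alpha\le\omega$ we have
\[
e^{-s_j}\psi_\alpha(b_{j+1})\le e^{-s_j}\psi_\omega(b_{j+1})\le e^{-s_j+(\omega-1)b_{j+1}}=e^{(\omega-1)(2\eps+2)} .
\]
The two error terms in Lemma~\ref{lem:moment} therefore add up to at most $(17\omega+5)\gamma e^{\omega(2\eps+2)}\le\eta$, because $17\omega+5\le e^{2\omega}$. By \eqref{eq:psi}, $D^\alpha(P\|Q)\le\rho(\alpha)+\eta$.
\end{proof}

\begin{corollary}\label{cor:simple}
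There is a constant $c>0$ for which the following holds. Let $n,L\ge2$, $\eps\le1$ and $\delta\ge e^{-L}$, and suppose that $\omega=c\ln(1/\delta)/(\ln n\ln L)$ is at least $2$. Then every $(\eps,\delta)$-DP algorithm on $n$ records with leakage at most $L$ is $\sqrt\delta$-close to an algorithm that is $\big(\min\{\eps,\alpha\eps^2/2\}+\sqrt\delta,\ \alpha\big)$-RDP for all $\alpha\in(1,\omega]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rdp} with $\eta=\sqrt\delta$. Since $\ln\omega_*\ge1/\omega$, we have $k\le1+\omega\ln(13+2L)=O(\omega\ln L)$. Hence $8k+\ln N_k=O(\omega\ln L\ln n)$, which is at most $\frac12\ln(1/\delta)$ when $c$ is small enough.
\end{proof}

To control all orders at once, we need about $\sqrt{L/\rho}$ steps.

\begin{theorem}\label{thm:zcdp}
Let $\eps\le1$ and $\rho,\eta\in(0,1]$. Let $\A:\D^n\to\cS$ be an $(\eps,\delta)$-DP algorithm with leakage at most $L$ and $\delta$-approximate R\'enyi curve $\alpha\mapsto\alpha\rho$. (The last condition always holds if $\rho\ge\eps^2/2$.) Let
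\[
k=\left\lceil\sqrt{\frac{L+\ln(1/\eta)}{\rho}}+\frac7\rho\right\rceil .
\]
If $\delta\le\eta e^{-9k}/N_k$, then $\A$ is $\eta$-close to a $(\rho+\eta)$-zCDP algorithm.
\end{theorem}

\begin{proof}
Take $\gamma=\eta e^{-7k}$ and $t_j=1+2\rho(j-1)$. Then \eqref{eq:cond} holds and $s_j\ge\rho j^2$. Also $\rho k^2-7k\ge\rho(k-7/\rho)^2\ge L+\ln(1/\eta)$, so $s_k\ge L+\ln(1/\gamma)$. Hence Theorem~\ref{thm:main} applies.

Let $\lambda=\alpha-1$. We use the bounds $k\ge7/\rho\ge7$ and $\lambda z\le\rho\lambda^2+z^2/(4\rho)$. The first error term in Lemma~\ref{lem:moment} is at most
\[
17\alpha\gamma e^{4\alpha}\le17e^4\gamma e^{5\lambda}\le17e^4\gamma e^{\rho\lambda^2+25/(4\rho)}\le\gamma e^{2k+\rho\lambda^2}.
\]
For the second term, note that $b_{j+1}\le4+2\rho j\le6k$. By \eqref{eq:psi},
\[
5\gamma e^{-s_j}\psi_\alpha(b_{j+1})\le30k\gamma\,e^{-\rho j^2+\lambda(4+2\rho j)}\le30k\gamma\,e^{\rho\lambda^2+4j+4/\rho}\le\gamma e^{6k+\rho\lambda^2}.
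\]
The total error is at most $\eta e^{\rho\lambda^2}\le\eta e^{(\alpha-1)\alpha\rho}$. By \eqref{eq:psi} again, $D^\alpha(P\|Q)\le\alpha\rho+\eta\le\alpha(\rho+\eta)$.
\end{proof}

When $\delta$ is too large for these theorems, the conversion still gives a finite bound.

\begin{theorem}\label{thm:few}
Let $\A$, $k$ and $\gamma$ be as in Theorem~\ref{thm:main}, and let $\alpha\in(1,\infty]$. Then $\A$ is $2\gamma$-close to a $(\rho,\alpha)$-RDP algorithm with
\[
\rho=\frac{L+\ln(1/\gamma)}{1+\alpha_*+\dots+\alpha_*^{\,k}}+2\eps+2+\frac{\ln2}{\alpha-1}.
\]
\end{theorem}

\begin{proof}
Let $t_1=1+(L+\ln(1/\gamma))/\sum_{i=0}^k\alpha_*^{\,i}$ and $t_j=t_1\alpha_*^{\,j-1}$. If $\alpha=\infty$, then $Z\le b_{k+1}=b_1$, as required. Otherwise $(\alpha-1)b_{j+1}=(\alpha-1)b_1+s_j$. So \eqref{eq:tail} gives $\int e^{(\alpha-1)Z}dP\le(1+5\gamma)e^{(\alpha-1)b_1}\le2e^{(\alpha-1)b_1}$.
\end{proof}

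\section{Matching Lower Bounds}\label{sec:lower}

We now show that the bounds of Section~\ref{sec:upper} are asymptotically optimal. Fix $\eps\in(0,1]$ and $\eta\in(0,1/2]$. Say that $\delta$ \emph{suffices} for a target guarantee if every $(\eps,\delta)$-DP algorithm on $n$ records, with any data domain and at most $e^L$ outputs, is $\eta$-close to an algorithm with that guarantee. Let $\delta^*$ be the supremum of the values that suffice.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ and $L=n^{\Theta(1)}$, with $\eps$ and $\eta$ fixed as above.
\begin{enumerate}
\item Fix $\alpha\in[2,\infty)$ and $\rho>\min\{\eps,\alpha\eps^2/2\}$. For the target $(\rho,\alpha)$-RDP,
\[\ln(1/\delta^*)=(1+o(1))\,\frac{\ln n\ln L}{\ln\alpha_*}.\]
\item Fix $\rho\in(\eps^2/2,1]$, assume that $L=o(n^2)$, and let $\kappa=\sqrt{L/\rho}$. For the target $\rho$-zCDP,
\[\ln(1/\delta^*)=(1+o(1))\,\kappa\ln(n/\kappa).\]
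\item Fix $\alpha\in(1,\infty]$ and a non-integer $c>1$. The infimum of all $\rho$ such that $\delta=n^{-c}$ suffices for $(\rho,\alpha)$-RDP is
\[(1+o(1))\,\frac{L}{1+\alpha_*+\dots+\alpha_*^{\lfloor c\rfloor}}.\]
\end{enumerate}
\end{theorem}

The proof uses two standard tools. The first is a form of propose-test-release \cite{DL09,TS13}, which lets us specify an algorithm only on a set of valid datasets.

\begin{lemma}\label{lem:ptr}
Let $\B$ be defined on a nonempty set of \emph{valid} datasets in $\D^n$, and let $h\ge1$ be an integer. Suppose that the outputs of $\B$ on valid datasets that differ in at most $4h+2$ records are $(\eps_2,\delta_2)$-indistinguishable. Then for every $\eps_1>0$ there is an $(\eps_1+\eps_2,\ e^{-\eps_1h}+\delta_2)$-DP algorithm on $\D^n$, with one additional output $\bot$, that agrees with $\B$ on valid datasets.
\end{lemma}

\begin{proof}
For each $X$, fix a valid dataset $\hat X$ at minimum Hamming distance $d(X)$ from $X$. Sample $R\in\{0,\dots,2h\}$ with probability proportional to $e^{-\eps_1|R-h|}$. Output $\B(\hat X)$ if $d(X)-R\le0$, and $\bot$ otherwise. This agrees with $\B$ when $d(X)=0$.

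Let $X,X'$ be neighbors, so $|d(X)-d(X')|\le1$. If both distances exceed $2h$, then both outputs are $\bot$. Otherwise $\hat X$ and $\hat X'$ differ in at most $d(X)+1+d(X')\le4h+2$ records. The variables $d(X)-R$ and $d(X')-R$ are $(\eps_1,e^{-\eps_1h})$-indistinguishable. The output is a function of the independent pair $(d(X)-R,\B(\hat X))$, so the claim follows from basic composition.
\end{proof}

The second tool is an averaged form of group privacy.

\begin{lemma}\label{lem:chain}
Let $(X,X',E)$ be a random triple in which $X$ and $X'$ differ in at most $r$ records and $E$ is a set of outputs. For an algorithm $\A'$, let $p=\Pr[\A'(X)\in E]$ and $p'=\Pr[\A'(X')\in E]$, where the probabilities are also over the triple. Assume that $p>0$.
\begin{enumerate}
\item If $\A'$ is $(\rho,\alpha)$-RDP, then $\ln(1/p')\le\alpha_*^{\,r}\ln(1/p)+\rho\sum_{i=0}^{r-1}\alpha_*^{\,i}$.
\item If $\A'$ is $\rho$-zCDP, then $\sqrt{\ln(1/p')}\le\sqrt{\ln(1/p)}+r\sqrt\rho$.
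\end{enumerate}
\end{lemma}

\begin{proof}
Join the datasets by a sequence of neighbors $X=X_0,\dots,X_r=X'$, and let $u_i=-\ln\Pr[\A'(X_i)\in E]$. The right-hand side of \eqref{eq:holder} is concave in $Q(E)$, so that inequality is preserved by averaging over the triple. Under $(\rho,\alpha)$-RDP it gives $u_{i+1}\le\alpha_*u_i+\rho$. Under $\rho$-zCDP it gives $u_{i+1}\le\inf_{\alpha>1}(\alpha_*u_i+\alpha\rho)=(\sqrt{u_i}+\sqrt\rho)^2$. Both claims follow by induction.
\end{proof}

\subsection{Publishing a shared key}

In our first example every set of $r$ users shares a key, much as in replicated secret sharing \cite{ISN87}. The algorithm publishes one of the keys at random. A fixed small group can alter only a tiny fraction of the keys, so $\delta$ is small. Nevertheless, the published key is always known to just $r$ users.

\begin{theorem}\label{thm:keys}
Let $\eps\in(0,1]$, $r\ge1$, $n\ge3r$ and $L\ge2$, and assume that $N=\binom nr\le e^L-1$. There is an $(\eps,\delta_r)$-DP algorithm $\A$ on $n$ records, with at most $e^L$ outputs and
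\[
\delta_r=\left(\frac{11\,r\ln(n/r)}{\eps n}\right)^{r},
\]
such that every algorithm $\A'$ that is $1/2$-close to $\A$ satisfies the following.
\begin{enumerate}
\item If $\A'$ is $(\rho,\alpha)$-RDP, then $L-1\le\alpha_*^{\,r}\ln(2N)+\rho\sum_{i=0}^{r-1}\alpha_*^{\,i}$.
\item If $\A'$ is $\rho$-zCDP, then $\sqrt{L-1}\le\sqrt{\ln(2N)}+r\sqrt\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K=\lfloor(e^L-1)/N\rfloor$, so that $e^{L-1}\le NK\le e^L-1$. A \emph{key assignment} $z$ gives a key $z_U\in[K]$ to each $r$-subset $U$ of $[n]$. Let $X(z)$ be the dataset whose $i$-th record lists the keys $z_U$ with $i\in U$, in a fixed order. These are the valid datasets, over the domain $\D=[K]^{\binom{n-1}{r-1}}$. On $X(z)$, the algorithm $\B$ outputs $(U,z_U)$ for a uniformly random $U$.

Suppose that $X(z)$ and $X(z')$ differ exactly on a set $J$ of records. Then $z_U\ne z'_U$ is possible only for $U\subseteq J$. So the two outputs are within total variation distance $\binom{|J|}r/\binom nr\le(|J|/n)^r$. Apply Lemma~\ref{lem:ptr} with $\eps_1=\eps$, $\eps_2=0$ and $h=\lceil(r/\eps)\ln(n/r)\rceil$. Since $4h+2\le10(r/\eps)\ln(n/r)$, the resulting algorithm $\A$ has $\delta\le(r/n)^r+((4h+2)/n)^r\le\delta_r$. It has $NK+1\le e^L$ outputs.

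Now choose $z$ and $U$ independently and uniformly, and obtain $z'$ from $z$ by resampling the key of $U$. We apply Lemma~\ref{lem:chain} to $X(z)$, $X(z')$ and $E=\{(U,z_U)\}$. By closeness, $\A'(X(z))$ outputs one of the $N$ correct pairs with probability at least $1/2$, so $p\ge1/(2N)$. The pair $(U,z_U)$ is uniform and independent of $z'$, so $p'\le1/(NK)\le e^{1-L}$. Both claims follow.
\end{proof}

A small $\eps$ helps very little in this example. For fixed $r$ and $\eps=n^{-1/2}$ we still have $\delta_r=n^{-r/2+o(1)}$, and the conclusions are unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $r=o(n)$ we have $\ln(1/\delta_r)=(1-o(1))\,r\ln(n/r)$. For $k=o(n)$ we have $\ln N_k+O(k)\le(1+o(1))\,k\ln(n/k)$. Below, $\theta>0$ is an arbitrarily small constant.

\emph{Part 1.} Apply Theorem~\ref{thm:rdp} with $\omega=\alpha$ and a small enough constant in place of $\eta$. Then $k=(1+o(1))\ln L/\ln\alpha_*$, which gives the upper bound on $\ln(1/\delta^*)$. For the lower bound, take $r=\lfloor(1-\theta)\ln L/\ln\alpha_*\rfloor$ in Theorem~\ref{thm:keys}. The right-hand side of its first inequality is $O(L^{1-\theta}\ln^2n)=o(L)$. So for large $n$ the value $\delta_r$ does not suffice, and $\delta^*\le\delta_r$.

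\emph{Part 2.} Apply Theorem~\ref{thm:zcdp} with $\rho-\theta$ and $\min\{\eta,\theta\}$ in place of $\rho$ and $\eta$. Then $k=(1+o(1))\sqrt{L/(\rho-\theta)}$, which gives the upper bound. For the lower bound, take $r=\lfloor(1-\theta)\kappa\rfloor$. Since $\ln(2N)=O(\sqrt L\ln n)=o(L)$, the second inequality of Theorem~\ref{thm:keys} fails for large $n$. Hence $\delta^*\le\delta_r$.

\emph{Part 3.} For $k=\lfloor c\rfloor$ and $\gamma=\eta/3$, condition \eqref{eq:cond} holds for large $n$. Theorem~\ref{thm:few} then gives the upper bound. For $r=\lfloor c\rfloor+1$ we have $\delta_r\le n^{-c}$ for large $n$, and $\alpha_*^{\,r}\ln(2N)=O(\ln n)=o(L)$. Theorem~\ref{thm:keys} then gives the lower bound.
\end{proof}

\subsection{Short records}

A record in Theorem~\ref{thm:keys} holds $\binom{n-1}{r-1}$ keys, so the theorem does not address negligible $\delta$ with records of polynomial length. The next result does.

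\begin{theorem}\label{thm:short}
Fix $\eps\in(0,1]$. For all large $n$ there is an $(\eps,\delta)$-DP algorithm $\A$ on $n$ records, whose records and outputs have at most $n$ bits each, with
\[
\delta= n^{-\ln n/(50\ln\ln n)}
\]
and with the following property. For each fixed $\alpha>1$, every $(\rho,\alpha)$-RDP algorithm that is $1/2$-close to $\A$ has $\rho\ge n^{1/100-o(1)}$.
\end{theorem}

In this example the keys are no longer independent. They are the inner products of a small hidden tensor with superpolynomially many nearly orthogonal product vectors. The users hold linear shares of the tensor, arranged so that each key can be moved by $r$ users, while any fixed small group has almost no effect on almost all keys. A little noise hides the remaining effect. The proof is in Appendix~\ref{app:short}.

\appendix
\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

Throughout, $n$ is large and $\ell=\ln n$. Set
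\begin{gather*}
r=\Big\lfloor\frac{\ell}{20\ln\ell}\Big\rfloor,\qquad n_0=\lfloor n/r\rfloor,\qquad h=\lceil\ell^3\rceil,\qquad d=4h+2,\\
\mu=\frac1{2d\ell},\qquad m=\lceil4\ell/\mu^2\rceil,\qquad M=m^r,\qquad w=\lfloor n^{1/100}\rfloor .
\end{gather*}
Then $d<m\le\ell^{10}$, $M\le\sqrt n$ and $\ell^{-r/2}=n^{-1/40+o(1)}$. Let $q$ be a prime with $2n(d+1)!<q\le4n(d+1)!$. Note that $\ln q=\ell^{O(1)}$.

Fix vectors $v_1,\dots,v_{n_0}\in\{\pm1\}^m$ that span $\F_q^m$ and satisfy $|\langle v_a,v_{a'}\rangle|\le\mu m$ for $a\ne a'$. Independent uniform vectors have both properties with probability $1-o(1)$. Indeed, by Hoeffding's inequality the second property fails with probability at most $n_0^2e^{-\mu^2m/2}\le1/r^2$. A uniform sign vector lies in a given hyperplane of $\F_q^m$ with probability at most $1/2$, so the first fails with probability at most $q^m2^{-n_0}$.

For $U=(U_1,\dots,U_r)\in[n_0]^r$, let $v_U=v_{U_1}\otimes\dots\otimes v_{U_r}$, so $\|v_U\|_2^2=M$. For a tensor $T\in\Z^{[m]^r}$, define its \emph{key} at $U$ as
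\[
z_U(T)=\langle T,v_U\rangle/M .
\]
Call $T$ \emph{admissible} if its entries are at most $n$ in absolute value and $|z_U(T)|\le2\ell$ for all $U$. For a tuple $\mathbf T=(T_1,\dots,T_w)$, write $z_U(\mathbf T)\in\mathbb R^w$ for the vector of keys.

\paragraph{The algorithm.}
Index $rn_0$ of the records by pairs $(i,a)\in[r]\times[n_0]$, and ignore the others. Record $(i,a)$ consists of $w$ tensors $x_{i,a,1},\dots,x_{i,a,w}\in\F_q^{[m]^{r-1}}$, and so has at most $n^{0.51+o(1)}$ bits. Write $v\otimes_ix$ for the tensor product in which the vector $v$ occupies mode $i$ and $x$ occupies the other modes. A dataset \emph{encodes} $\mathbf T$ if
\[
\sum_{a\in[n_0]}v_a\otimes_ix_{i,a,u}\equiv T_u\pmod q\qquad\text{for all }i\in[r]\text{ and }u\in[w].
\]
Since the vectors $v_a$ span $\F_q^m$, every tuple of integer tensors has an encoding. A dataset is \emph{valid} if it encodes a tuple of admissible tensors. This tuple is unique because $q>2n$.

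On a valid dataset with tuple $\mathbf T$, the algorithm $\B$ chooses $U\in[n_0]^r$ uniformly. It adds independent Laplace noise of scale $1/w$ to each coordinate of $z_U(\mathbf T)$, clips each coordinate to $[-2\ell,2\ell]$, and rounds it to the nearest multiple of $1/4$. It outputs $U$ and the resulting vector $y$. This takes fewer than $n$ bits. With probability at least $1-we^{-w/4}=1-o(1)$, the output lies in
\[
E_U(\mathbf T)=\{(U,y):\|y-z_U(\mathbf T)\|_\infty<1/2\}.
\]

\paragraph{Privacy.}
Consider valid datasets that differ in at most $d$ records, with tuples $\mathbf T$ and $\mathbf T'$. Let $J_i$ be the set of indices $a$ for which record $(i,a)$ differs. Fix $u\in[w]$ and let $\Delta=T_u-T'_u$. We claim that for every $U$,
\begin{equation}\label{eq:decay}
|z_U(\Delta)|\le4\ell\cdot\ell^{-|\{i\,:\,U_i\notin J_i\}|}.
\end{equation}

Fix $i$, and let $\xi\in\Z^m$ be any vector obtained from $\Delta$ by fixing the indices in all other modes. By the encoding equation, $\xi$ is congruent modulo $q$ to a linear combination of the vectors $v_a$ with $a\in J_i$. So every maximal minor of the matrix with columns $(v_a)_{a\in J_i}$ and $\xi$ is divisible by $q$. These minors have absolute value at most $2n(d+1)!<q$, and hence they vanish. The vectors $(v_a)_{a\in J_i}$ are linearly independent over $\mathbb R$, since $d\mu<1$ makes their Gram matrix strictly diagonally dominant. Therefore $\xi$ lies in their real span.

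Let $\Pi_i$ be the orthogonal projection onto this span. We have shown that applying $\Pi_i$ in mode $i$ fixes $\Delta$, for every $i$. Consequently
\[
\langle\Delta,v_U\rangle=\big\langle\Delta,\ \Pi_1v_{U_1}\otimes\dots\otimes\Pi_rv_{U_r}\big\rangle .
\]
Write $\Pi_iv_{U_i}=\sum_{a\in J_i}\beta^{(i)}_av_a$. If $U_i\in J_i$, then $\|\beta^{(i)}\|_1=1$. If $U_i\notin J_i$, then taking the inner product with $v_a$ gives $|\beta_a^{(i)}|\le\mu+\mu\|\beta^{(i)}\|_1$ for each $a\in J_i$. Summing over $a$ gives $\|\beta^{(i)}\|_1\le2d\mu=1/\ell$. Expanding the tensor product, we obtain
\[
|z_U(\Delta)|\le\prod_{i=1}^r\|\beta^{(i)}\|_1\cdot\max_{V\in[n_0]^r}|z_V(\Delta)| .
\]
By admissibility the maximum is at most $4\ell$. This proves \eqref{eq:decay}.

For a uniform $U$, the probability that $U_i\in J_i$ for at least $r/2$ indices $i$ is at most $\delta_2=2^r(d/n_0)^{r/2}$. For every other $U$, \eqref{eq:decay} gives $\|z_U(\mathbf T)-z_U(\mathbf T')\|_1\le4\ell w\,\ell^{-r/2}$. The privacy loss of the Laplace noise is then at most $4\ell w^2\ell^{-r/2}=n^{-1/200+o(1)}\le\eps/2$. So the two outputs of $\B$ are $(\eps/2,\delta_2)$-indistinguishable. Lemma~\ref{lem:ptr}, with $\eps_1=\eps/2$, extends $\B$ to an algorithm $\A$ on all datasets. It is $(\eps,\delta)$-DP because
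\[
e^{-\eps h/2}+\delta_2=\exp\Big(-\Big(\frac1{40}-o(1)\Big)\frac{\ell^2}{\ln\ell}\Big)\le n^{-\ell/(50\ln\ell)}=\delta .
\]

\paragraph{The lower bound.}
Let $\A'$ be $1/2$-close to $\A$. We define a random triple for Lemma~\ref{lem:chain}.

Draw $T_1,\dots,T_w$ independently from $\Z^{[m]^r}$, with probability proportional to $\exp(-\|T\|_2^2/(2M))$. Let $X$ be a uniformly random encoding of $\mathbf T$, and let $U$ be uniform and independent of $(\mathbf T,X)$. For each $u$, draw $T'_u$ from the law of $T_u$ conditioned on the coset $T_u+\Z v_U$, using fresh randomness. Write $T'_u=T_u+c_uv_U$. Obtain $X'$ from $X$ by adding $c_u\bigotimes_{j\ne i}v_{U_j}$ to $x_{i,U_i,u}$, for all $i$ and $u$. This changes at most $r$ records, and it maps the encodings of $\mathbf T$ bijectively onto those of $\mathbf T'$. Finally, let $E=E_U(\mathbf T)$.

We first bound $p$. The entries of $T_u$ are independent discrete Gaussians, and each entry $Y$ satisfies $\E[e^{tY}]\le e^{t^2M/2}$ for all real $t$ \cite{CKS20}. Hence $\E[e^{tz_V(T_u)}]\le e^{t^2/2}$ for every $V$. The probability that some $T_u$ is not admissible is therefore at most
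\[
2w\big(Me^{-n^2/(2M)}+n^re^{-2\ell^2}\big)=o(1).
\]
So $\A(X)$ lies in $\bigcup_VE_V(\mathbf T)$ with probability $1-o(1)$, and $\A'(X)$ does so with probability at least $1/2-o(1)$. Since $U$ is uniform and independent of $(\mathbf T,X)$, we get $p\ge1/(3n_0^r)$.

Next we bound $p'$. Given $(U,\mathbf T,\mathbf T')$, the dataset $X'$ is a uniform encoding of $\mathbf T'$. Thus $\mathbf T$ and $X'$ are independent given $(U,\mathbf T')$. Under this conditioning the keys $z_U(T_1),\dots,z_U(T_w)$ are independent. Each is distributed on a translate of $\Z$, with probability proportional to $e^{-z^2/2}$ at the point $z$. The points $z-1$ and $z+1$ together have at least $2e^{-1/2}>1$ times the probability of $z$, so no point has probability above $1/2$. An open interval of length one contains at most one point of the translate. Hence any fixed output lies in $E$ with conditional probability at most $2^{-w}$, and so $p'\le2^{-w}$.

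If $\A'$ is $(\rho,\alpha)$-RDP, then Lemma~\ref{lem:chain} gives
\[
w\ln2\le\alpha_*^{\,r}\big(\ln(3n_0^r)+r\rho\big).
\]
For fixed $\alpha>1$ we have $\alpha_*^{\,r}=n^{o(1)}$ and $\ln(3n_0^r)=O(\ell^2)$. It follows that $\rho\ge n^{1/100-o(1)}$. \qed

\end{document}
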